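\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The price of well-conditioned shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator of a heteroscedastic normal mean is called well-conditioned if noisier coordinates are shrunk at least as much as more precise ones. We ask how far such an estimator, of any functional form, can reduce the ensemble risk when its ordinary risk may exceed the minimax value by at most $\ep$. For $\ep=0$, a reduction is possible exactly when the largest variance is less than the sum of the others. For small $\ep>0$, the answer depends on the number $k$ of leading variances each of which exceeds the sum of all later ones. Apart from a boundary case, the best reduction has order $\{\log(1/\ep)\}^{-k/2}$ if $k$ is less than the dimension. Otherwise it is $\ep^{\gamma+o(1)}$, with $\gamma$ an explicit product. We also determine when a well-conditioned minimax estimator can be admissible, and when it can be proper Bayes.

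\medskip\noindent
\emph{AMS subject classifications:} Primary 62C20; secondary 62C15, 62J07.\\
\emph{Keywords:} ensemble risk, minimaxity, restricted Bayes problem, Stein estimation.
\end{abstract}

\section{Introduction}

Suppose that we observe $X\sim N_p(\theta,\Sigma)$, with $p\ge3$ and a known matrix
\[
\Sigma=\diag(\sigma_1^2,\dots,\sigma_p^2),\qquad \sigma_1^2\ge\dots\ge\sigma_p^2>0 .
\]
An estimator $\delta$ has ordinary risk $R(\delta,\theta)=E_\theta\|\delta(X)-\theta\|^2$. Its ensemble risk $\bar R(\delta,\tau)$ is the average of $R(\delta,\theta)$ over $\theta\sim N_p(0,\tau I)$. The minimax value of either risk is $\tr\Sigma$, the constant risk of $X$.

Off the coordinate hyperplanes, every estimator can be written as
\[
\delta_j(x)=\{1-b_j(x)\}x_j,\qquad j=1,\dots,p .
\]
In line with \citet{Casella80}, we call $\delta$ \emph{well-conditioned}, and write $\delta\in\cW$, if
\begin{equation}\label{eq:W}
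b_1(x)\ge b_2(x)\ge\dots\ge b_p(x)\ge0\quad\text{for almost every }x .
\end{equation}
The empirical Bayes rules of \citet{EM73} shrink in this order, whereas the minimax rules of \citet{Berger76} shrink in the reverse order. When $\tr\Sigma\le2\sigma_1^2$, no nontrivial shrinkage by a common function of $x^{\mathsf T}\Sigma^{-1}x$ is minimax \citep{Bock75,Brown75}, and \citet{Casella80} found a similar obstruction for a class of ridge estimators. \citet{BNX11} and \citet{MBG22} responded by changing the criterion. The latter paper gives, for any distinct variances, members of $\cW$ that are ensemble minimax, that is, $\bar R(\delta,\tau)\le\tr\Sigma$ for all $\tau$.

This raises the question of how much ordinary risk must be paid for such an ensemble improvement. The negative results just quoted do not show that anything must be paid. In them all the $b_j$ are functions of a single quadratic form, whereas \eqref{eq:W} allows $p$ functions of $p$ variables. We therefore study the largest ensemble gain available at price $\ep$,
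\begin{equation}\label{eq:Gamma}
\Gamma_\tau(\ep)=\sup\Big\{\tr\Sigma-\bar R(\delta,\tau):\ \delta\in\cW,\ \sup_\theta R(\delta,\theta)\le\tr\Sigma+\ep\Big\}.
\end{equation}
The answer is governed by the effective dimensions
\[
d_i=\frac{\sigma_i^2+\dots+\sigma_p^2}{\sigma_i^2},\qquad i=1,\dots,p .
\]
We prove that $\Gamma_\tau(0)>0$ if and only if $d_1>2$. Now let $k$ be the largest integer such that $d_1,\dots,d_k$ are all below $2$, and suppose $k\ge1$. Our main result is that, for each fixed $\tau\ge0$ and $\ep\to0$,
\begin{equation}\label{eq:main}
\begin{aligned}
\Gamma_\tau(\ep)&\asymp\{\log(1/\ep)\}^{-k/2}&&\text{if $k<p$ and $d_{k+1}>2$},\\
\Gamma_\tau(\ep)&=\ep^{\gamma+o(1)},\quad \gamma=\prod_{i=1}^p\Big(1-\frac{d_i}2\Big),&&\text{if $k=p$}.
\end{aligned}
\end{equation}
Thus $d_1$ alone decides whether there is a price, but the size of the price depends on the later $d_i$ as well.

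Section \ref{sec:prelim} relates \eqref{eq:Gamma} to earlier work and makes a preliminary reduction. In Section \ref{sec:main} we prove \eqref{eq:main}. We also show there that $\cW$ contains an admissible minimax estimator if and only if $d_1\ge p/2+1$, and a proper Bayes minimax estimator if and only if $d_1>p/2+2$. The results for $\ep=0$ rest on a necessary condition for minimaxity, proved in Appendix \ref{sec:app}.

\section{Well-conditioning, ensemble gain and the Hodges--Lehmann viewpoint}\label{sec:prelim}

Minimizing a Bayes risk under a bound on the maximum risk is the restricted Bayes problem of \citet{HL52}. For normal means it was developed by \citet{EM71} and \citet{Bickel83}, among others. Without \eqref{eq:W}, the Stein effect gives a positive gain at $\ep=0$ for every $\Sigma$, and \citet{Berger82} and \citet{Tan15} designed minimax estimators to make this gain large.

\citet{MS05} constructed minimax ridge estimators obeying \eqref{eq:W} when $d_1>2$. For $d_1\le2$ they dropped the ordering and kept only a reduction of the condition number. Theorem \ref{thm:exact} shows that no other functional form would have allowed them to keep it.

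Put $\Delta(\delta,\theta)=R(\delta,\theta)-\tr\Sigma$. For an estimator with bounded risk, $\Delta=\sum_j\Delta_j$, where
\begin{equation}\label{eq:Dj}
\Delta_j=E_\theta\big[b_j^2X_j^2-2b_jX_j(X_j-\theta_j)\big].
\end{equation}
If $\pi$ is a finite prior measure with marginal density $\mu$, Fubini's theorem gives
\begin{equation}\label{eq:bayes}
\int\Delta_j\,\rd\pi=\int\big(b_j^2x_j^2\,\mu+2\sigma_j^2\,b_j\,x_j\partial_j\mu\big)\,\rd x ,
\end{equation}
where $\partial_j=\partial/\partial x_j$.

Call $\delta\in\cW$ \emph{reduced} if $b_1\le1$ and every $b_j$ is even in each coordinate. The next lemma combines symmetrization with the positive-part argument of \citet{Baranchik64}.

\begin{lemma}\label{lem:reduce}
For every $\delta\in\cW$ with bounded risk there is a reduced estimator whose maximum risk and ensemble risks are no larger. It equals $X$ almost everywhere only if $\delta$ does.
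\end{lemma}

\begin{proof}
Average each $b_j$ over the $2^p$ sign changes of its argument. By convexity, the new risk at $\theta$ is at most the average of the old risk over the sign changes of $\theta$. For even $b_j$, the conditional risk of coordinate $j$ given $|X_1|,\dots,|X_p|$ is
\[
(1-b_j)^2X_j^2-2(1-b_j)\,\theta_jX_j\tanh(\theta_jX_j/\sigma_j^2)+\theta_j^2 .
\]
This is increasing in $b_j\ge1$, so we may replace $b_j$ by $\min(b_j,1)$. Both operations preserve \eqref{eq:W}, and neither turns a nonzero $b_1$ into zero.
\end{proof}

\section{The largest ensemble gain}\label{sec:main}

In Sections \ref{sec:upper} and \ref{sec:lower}, $k\ge1$, $\tau\ge0$ is fixed and $\ep$ is sufficiently small. The letter $C$ denotes positive constants that may change from line to line. They depend on neither $\ep$ nor the estimator being bounded. We write
\[
\ell=\log(1/\ep),\qquad T=6\sigma_1\sqrt\ell,\qquad M=\ell^2,\qquad
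\gamma_i=\prod_{j\le i}(1-d_j/2)\quad(0\le i\le k),
\]
so that $1=\gamma_0>\gamma_1>\dots>\gamma_k>0$.

\subsection{A general theorem}\label{sec:upper}

\begin{thm}\label{thm:upper}
If $k<p$, then $\Gamma_\tau(\ep)\le C\ell^{-k/2}$. If $k=p$, then $\Gamma_\tau(\ep)\le\ell^{C}\ep^{\gamma_p}$.
\end{thm}

By Lemma \ref{lem:reduce} we may fix a reduced $\delta$ with $\sup_\theta\Delta(\delta,\theta)\le\ep$. We first show that, for $i\le k$, the factor $b_i$ is small on average once $\theta_i$ reaches $T$.

Say that a prior is of \emph{type $i$} if the coordinates of $\theta$ are independent, $\theta_j$ is uniform on $[-M,M]$ for $j<i$, and $\theta_j\sim N(0,v_j)$ for $j>i$. The variances $v_j\ge0$ and the law of $\theta_i$ are arbitrary.

\begin{lemma}\label{lem:cascade}
Let $1\le i\le k$ and $T\le r\le M$. Under every prior of type $i$ with $\theta_i=r$,
\[
E[b_i(X)]\le\ell^C\ep^{\gamma_i},
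\]
where $C$ does not depend on $r$ or on the $v_j$.
\end{lemma}

\begin{proof}
We use induction on $i$. Put $s_j=\sigma_j^2/\sigma_i^2$. For $t\ge0$ let $\pi_t$ be the prior of type $i$ under which, marginally,
\[
X_i\sim N(re^t,\sigma_i^2e^{2t}),\qquad X_j\sim N\big(0,(v_j+\sigma_j^2)e^{2s_jt}\big)\quad(j>i).
\]
Then $\pi_0$ is the given prior. Write $\mu_t$ for the marginal density, $E_t$ for expectation, and $B(t)=E_t[b_i]$. The function $B$ is smooth because $b_i$ is bounded.

\emph{Coordinates $j\ge i$.} The density $\mu_t$ arises from $\mu_0$ by dilating each coordinate $j\ge i$ by $e^{s_jt}$. Hence
\[
\sum_{j\ge i}s_jx_j\partial_j\mu_t=-\partial_t\mu_t-d_i\mu_t .
\]
For $j>i$ we have $x_j\partial_j\mu_t\le0$ and $b_j\le b_i$. So \eqref{eq:bayes} gives
\begin{equation}\label{eq:later}
\sum_{j\ge i}\int\Delta_j\,\rd\pi_t\ge E_t[b_i^2X_i^2]-2\sigma_i^2(B'+d_iB).
\end{equation}
The event $X_i<re^t/2$ has probability at most $\exp\{-r^2/(8\sigma_i^2)\}\le\ep^4$, and $r^2/4\ge2\sigma_i^2$. Therefore, for $0\le t\le\ell$,
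\begin{equation}\label{eq:quad}
E_t[b_i^2X_i^2]\ge2\sigma_i^2e^{2t}(B^2-\ep^4)\ge2\sigma_i^2(e^{2t}B^2-\ep^2).
\end{equation}

\emph{Coordinates $j<i$.} By \eqref{eq:Dj}, $\Delta_j\ge-2\sigma_j^2(\partial/\partial\theta_j)E_\theta[b_jX_j]$, and $E_\theta[b_jX_j]$ is odd in $\theta_j$. Average over $\theta_j\in[-M,M]$ and use $b_jX_j\le2Mb_j+(X_j-2M)_+$. This gives
\begin{equation}\label{eq:earlier}
\int\Delta_j\,\rd\pi_t\ge-\frac{2\sigma_j^2}{M}E_t[b_jX_j\mid\theta_j=M]
\ge-4\sigma_j^2E_t[b_j\mid\theta_j=M]-\ep .
\end{equation}
If $|a|\le\lambda\sigma$, the $N(a,\sigma^2)$ density is at most $\{e(1+\lambda^2)\}^{1/2}$ times the $N(0,\sigma^2(1+\lambda^2))$ density. Take $\lambda=M/\sigma_l$. For $j<l\le i$, the density of $X_l$ under $\pi_t$ is then at most $CM$ times a centered normal density with variance at least $\sigma_l^2$, uniformly in $t$. The induction hypothesis for $j$, with $r=M$, now yields
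\[
E_t[b_j\mid\theta_j=M]\le\ell^C\ep^{\gamma_j}\le\ell^C\ep^{\gamma_{i-1}}.
\]

\emph{A differential inequality.} Since $\sum_j\int\Delta_j\,\rd\pi_t\le\ep$, the bounds \eqref{eq:later}--\eqref{eq:earlier} give
\[
B'+d_iB\ge e^{2t}B^2-\eta\quad(0\le t\le\ell),\qquad\text{where }\eta=\ell^C\ep^{\gamma_{i-1}}\in[\ep,1].
\]
For $i=1$ there are no coordinates $j<i$, so this also starts the induction.

Put $t_0=\frac12\log(1/\eta)\le\ell-1$ and $Y(t)=\eta^{d_i/2-1}e^{d_it}B(t)$. Then
\[
Y'\ge e^{(2-d_i)(t-t_0)}Y^2-e^{d_i(t-t_0)} .
\]
Recall that $1\le d_i<2$. Integration over $[0,t_0]$ gives $Y(0)\le Y(t_0)+1$. On $[t_0,t_0+1]$ we have $Y'\ge Y^2-e^2$. If $Y(t_0)\ge4$, then $Y'\ge Y^2/2$ on this interval, and $Y$ would become infinite by time $t_0+1/2$. Hence $Y(0)\le5$, that is,
\[
B(0)\le5\eta^{1-d_i/2}\le\ell^C\ep^{\gamma_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
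Let $\rho\ge1/T$ be such that $V=4T/\rho\ge2(\sigma_1^2+\tau)$; it will be chosen at the end. Consider
\[
\mu(x)=\prod_{j\le k}\cosh(\rho x_j)\,e^{-x_j^2/(2V)}\prod_{j>k}q_j(x_j),\qquad
q_j(y)=\int_0^1e^{-\lambda y^2/(2\sigma_j^2)}\,\rd\lambda .
\]
Each of the first $k$ factors is $e^{2\rho T}\sqrt{2\pi V}$ times the density of an equal mixture of $N(4T,V)$ and $N(-4T,V)$. Each $q_j$ is a mixture of $N(0,\sigma_j^2/\lambda)$ densities with a finite mixing measure. So $\mu$ is the marginal density of a finite prior. Since $V\le4T^2$, its total mass is at most $\ell^Ce^{2k\rho T}$.

We first claim that
\begin{equation}\label{eq:tail}
\int_{|x_i|\ge T}b_ix_i^2\,\mu\,\rd x\le\ell^Ce^{2k\rho T}\ep^{\gamma_k}\qquad(i\le k).
\end{equation}
The region $\max_{j\le k}|x_j|>M$ contributes at most $\ep e^{2k\rho T}$, because $M^2/V\ge\ell^3/C$. For the remaining region, average Lemma \ref{lem:cascade} over $r$ uniform on $[T,M]$. Take $v_j=M^2$ for $i<j\le k$, and for $j>k$ mix over $v_j$ so that $X_j$ has density proportional to $q_j$. The resulting density of $X$ is at least $\ell^{-C}\prod_{j>k}q_j$ on the set $\{x_i\ge T,\ \max_{j\le k}|x_j|\le M\}$. On the same set $x_i^2\mu\le M^2e^{2k\rho T}\prod_{j>k}q_j$. As $b_i$ is even in $x_i$, \eqref{eq:tail} follows.

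Next put $\omega(y)=\rho y\tanh(\rho y)$ and, with $b_{p+1}=0$,
\[
J=\sum_{j\le k}\int b_j\,\omega(x_j)\,\mu\,\rd x,\qquad I=\int b_{k+1}\,\mu\,\rd x .
\]
Both are finite. For $j\le k$ we have $x_j\partial_j\log\mu=\omega(x_j)-x_j^2/V$. By concavity of $\tanh$ on $[0,\infty)$,
\[
\omega(y)\ge\frac{\rho\tanh(\rho T)}{T}\,y^2\ge\frac{2y^2}{V}\qquad(|y|\le T).
\]
Consequently
\[
x_j\partial_j\log\mu\ge\tfrac12\omega(x_j)-V^{-1}x_j^2\,1\{|x_j|\ge T\}\qquad(j\le k).
\]
For $j>k$ and $u=x_j^2/(2\sigma_j^2)$ we have $q_j=(1-e^{-u})/u$, so $x_j\partial_j\log\mu=2u/(e^u-1)-2\ge-2$. Insert these bounds in \eqref{eq:bayes}, sum over $j$, and use $\Delta\le\ep$ and \eqref{eq:tail}. We obtain
\begin{equation}\label{eq:J}
J\le\ell^Ce^{2k\rho T}\ep^{\gamma_k}+C_0I,\qquad C_0=4\tr\Sigma/\sigma_p^2 .
\end{equation}

Let $n_\tau$ be the $N_p(0,\Sigma+\tau I)$ density. The lower bound on $V$ gives $(1+\|x\|^2)n_\tau\le C\mu$. Also $\omega(y)\ge\frac12\min(1,\rho^2)\min(1,y^2)$. Applying \eqref{eq:bayes} to $n_\tau$, we get
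\begin{equation}\label{eq:gain}
\tr\Sigma-\bar R(\delta,\tau)\le2\sum_j\int b_jx_j^2\,n_\tau\,\rd x\le C\{\max(1,\rho^{-2})J+I\}.
\end{equation}

If $k=p$, then $I=0$. The choice $\rho=1/T$ in \eqref{eq:J} and \eqref{eq:gain} gives the bound $\ell^C\ep^{\gamma_p}$.

If $k<p$, take $\rho=c_0T$, where the constant $c_0>0$ is so small that $4/c_0\ge2(\sigma_1^2+\tau)$ and $2k\rho T\le\gamma_k\ell/2$. Define $K>0$ by $K\tanh K=2C_0$. The set $\{\max_{j\le k}|x_j|\le K/\rho\}$ has $\mu$-mass at most $C\rho^{-k}$. Outside it, some $j\le k$ has $\omega(x_j)\ge2C_0$, and $b_{k+1}\le b_j$. Hence
\[
I\le C\rho^{-k}+J/(2C_0).
\]
Together with \eqref{eq:J}, this gives $I+J\le C\rho^{-k}+\ell^C\ep^{\gamma_k/2}\le C\ell^{-k/2}$. Now apply \eqref{eq:gain}.
\end{proof}

\subsection{James--Stein variants attaining the bound}\label{sec:lower}

Both rates are attained with a common shrinkage factor, $b_1=\dots=b_p$. The basic device is a James--Stein type factor that is switched on only when the noisiest observations are close to zero. For a constant $0<c\le1$, put
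\[
w=\frac{c}{4pT},\qquad \chi_i(x)=1\{|x_j|\le w\text{ for all }j<i\},\qquad x_{(i)}=(x_i,\dots,x_p).
\]

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item Let $k<p$, $d_{k+1}>2$ and $c=\min\{1,\sigma_{k+1}^2(d_{k+1}-2)\}$. The estimator
\begin{equation}\label{eq:slab}
\Big(1-\frac{c\,\chi_{k+1}(x)}{1+\|x_{(k+1)}\|^2}\Big)x
\end{equation}
is ensemble minimax. Its maximum risk is at most $\tr\Sigma+\ep$, and its ensemble gain at $\tau$ is at least $\ell^{-k/2}/C$.
\item Let $k=p$ and $\gamma'>\gamma_p$. Then $\Gamma_\tau(\ep)\ge\ep^{\gamma'}$ for all small $\ep$.
\end{enumerate}
\end{thm}

\begin{proof}
Consider $\delta(x)=(1-c\chi_i/N)x$, where $N=N(x_{(i)})\ge1+\|x_{(i)}\|^2$. In both applications below, the functions $x_j/N$ with $j\ge i$ are Lipschitz, so the identity of \citet{Stein81} applies to these coordinates. For $j<i$, \eqref{eq:Dj} and $b_j\le1$ give $\Delta_j\le2w|\theta_j|E_\theta[b_j]$. Hence
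\begin{equation}\label{eq:sure}
\Delta(\delta,\theta)\le c\,E_\theta\Big[\frac{\chi_i}{N}\Big(S+2w\sum_{j<i}|\theta_j|\Big)\Big],\qquad
S=c-2\sigma_i^2d_i+\frac2N\sum_{j\ge i}\sigma_j^2x_j\partial_jN .
\end{equation}
Let $u=\max_{j<i}|\theta_j|$, with $u=0$ if $i=1$. If $u\le T$, then $2w\sum_{j<i}|\theta_j|\le c/2$. If $u>T$, then, as $w\le1$,
\[
2w\sum_{j<i}|\theta_j|\,E_\theta[\chi_i]\le2pu\,e^{-(u-1)^2/(2\sigma_1^2)}\le\ep^2 .
\]
So, for every $\theta$,
\begin{equation}\label{eq:sure2}
\Delta(\delta,\theta)\le c\,E_\theta\big[\chi_i(S+c/2)/N\big]+\ep^2 .
\end{equation}

[Part 1] Take $i=k+1$ and $N=1+\|x_{(i)}\|^2$. Then $S\le c-2\sigma_i^2(d_i-2)\le-c$, and \eqref{eq:sure2} gives
\[
\Delta(\delta,\theta)\le\ep^2-\tfrac12c^2E_\theta[\chi_{k+1}/N].
\]
This bounds the maximum risk. The average of $E_\theta[\chi_{k+1}/N]$ over $N_p(0,\tau I)$ is at least $w^k/C$, which bounds the gain.

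Under any prior $N_p(0,\tau'I)$ we have $E[\,|\theta_j|\mid X]\le|X_j|+\sigma_j$. For $j\le k$ this is at most $T$ on the event $\chi_{k+1}=1$. The prior average of the right side of \eqref{eq:sure} is therefore negative for every $\tau'$, and \eqref{eq:slab} is ensemble minimax.

[Part 2] We combine $p$ estimators so that the excess risk of each is covered by the gain of the one before it. Put $\sigma_{p+1}=0$. Since $1+\sigma_{i+1}^2/\sigma_i^2\le d_i<2$, we can fix numbers $a_i$ with
\[
2\sigma_{i+1}^2/\sigma_i^2<a_i<d_i,\qquad \gamma''=\prod_{i=1}^p(1-a_i/2)<\min(\gamma',1).
\]
Let $c=\min\{1,\min_i\sigma_i^2(d_i-a_i)\}$, $A_0=1/\ep$, $A_i=A_{i-1}^{1-a_i/2}$, and
\[
N_i=A_i(1+|x_i|^{a_i})+\|x_{(i)}\|^2,\qquad \delta^{(i)}(x)=(1-c\chi_i/N_i)x .
\]
The lower bound on $a_i$ gives $\sum_{j\ge i}\sigma_j^2x_j\partial_jN_i\le\sigma_i^2(a_iN_i+2x_i^2)$. So for $\delta^{(i)}$ we have
\[
S\le-c+4\sigma_1^2x_i^2/N_i .
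\]
Wherever the last term exceeds $c/4$, we have $x_i^2\ge A_i|x_i|^{a_i}/C$ and $x_i\neq0$, hence $x_i^2\ge A_{i-1}/C$. It follows that, everywhere,
\[
\frac{S+c/2}{N_i}\le-\frac{c}{4N_i}+\frac{C}{A_{i-1}+\|x_{(i)}\|^2}.
\]
If $i\ge2$ and $\chi_i=1$, then $\chi_{i-1}=1$ and $N_{i-1}\le3(A_{i-1}+\|x_{(i)}\|^2)$. With $H_i=E_\theta[\chi_i/N_i]$ and $H_0=\ep$, inequality \eqref{eq:sure2} thus gives
\[
\Delta(\delta^{(i)},\theta)\le-\tfrac14c^2H_i+C_1H_{i-1}+\ep^2,\qquad i=1,\dots,p,
\]
for a constant $C_1\ge1$.

Let $\lambda=c^2/(4C_1)$ and $\delta(x)=x+\sum_{i=1}^p\lambda^i\{\delta^{(i)}(x)-x\}$. This is a convex combination of $x$ and the $\delta^{(i)}$, so it belongs to $\cW$. When we bound its risk by convexity, the terms in $H_1,\dots,H_{p-1}$ cancel:
\[
\Delta(\delta,\theta)\le\lambda C_1\ep+\ep^2-\tfrac14c^2\lambda^pH_p\le\ep-\tfrac14c^2\lambda^pH_p .
\]
The average of $H_p$ over $N_p(0,\tau I)$ is at least $w^{p-1}/(CA_p)$, and $A_p=\ep^{-\gamma''}$. So the gain is at least $\ell^{-(p-1)/2}\ep^{\gamma''}/C-\ep$, which exceeds $\ep^{\gamma'}$ for small $\ep$.
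\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{corollary}\label{cor:main}
Let $k\ge1$. Then \eqref{eq:main} holds for every fixed $\tau\ge0$. In the first case of \eqref{eq:main}, the order is unchanged if the estimator must also be ensemble minimax.
\end{corollary}

\begin{remark}
We have not determined the rate in the boundary case $d_{k+1}=2$, which includes $k=0$ with $d_1=2$. The results for $\ep=0$ in the next subsection hold for every $\Sigma$.
\end{remark}

\subsection{Exactly minimax, admissible and proper Bayes estimators}

\begin{thm}\label{thm:exact}
\begin{enumerate}
\item $\cW$ contains a minimax estimator other than $X$ if and only if $d_1>2$. The same condition is necessary and sufficient for $\Gamma_\tau(0)>0$.
\item $\cW$ contains an admissible minimax estimator if and only if $d_1\ge p/2+1$.
\item $\cW$ contains a proper Bayes minimax estimator if and only if $d_1>p/2+2$.
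\end{enumerate}
\end{thm}

The existence statements come from the constructions of \citet{Strawderman71} and \citet{Bock75}. The new content is that no other well-conditioned estimator can lower any of the three thresholds. For $\Sigma=I$ the third is the familiar $p\ge5$.

We use the following facts from \citet[Sections 3--5]{Brown71}, stated for $\Sigma=I$.
\begin{enumerate}
\item[B1] An admissible estimator equals $x+\nabla\log m(x)$ almost everywhere, where $m$ is the everywhere finite marginal density of a possibly infinite prior measure.
\item[B2] For this $m$, the infimum of $\int\|\nabla f\|^2m\,\rd x$ is zero. The infimum is over Lipschitz $f$ that equal $1$ on the unit ball and vanish at infinity.
\item[B3] The generalized Bayes estimator for the prior $\|\theta\|^{2-p}$ is admissible.
\end{enumerate}
These apply to $\Sigma^{-1/2}X$, because admissibility does not depend on the weights in the loss \citep{Shinozaki75}. Indeed, suppose that $\delta$ has finite risk and that $\delta'$ dominates it under $\sum_j(\delta_j-\theta_j)^2/\sigma_j^2$. By convexity in each coordinate, $\delta+\sigma_p^2\Sigma^{-1}(\delta'-\delta)$ dominates $\delta$ under our loss. The converse is proved in the same way with the matrix $\Sigma/\sigma_1^2$.

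\begin{proof}[Proof of Theorem \ref{thm:exact}]
Rescale so that $\sigma_1=1$. Put $z=x^{\mathsf T}\Sigma^{-1}x$, $h=2(d_1-2)$ and $h_+=\max(h,0)$, and let $e_1$ be the first unit vector.

[Existence] The estimator $\{1-\phi(z)/z\}x$ is minimax if $\phi$ is nondecreasing and $0\le\phi\le h$ \citep{Bock75}, and it lies in $\cW$. If $\phi$ is not zero, its average with $X$ has risk below $\tr\Sigma$ everywhere. This covers Part 1. For $c>0$, the prior
\[
\theta\mid\lambda\sim N_p\big(0,(\lambda^{-1}-1)\Sigma\big),\qquad \pi(\lambda)=\lambda^{(c-p)/2-1}\quad(0<\lambda<1)
\]
gives $\phi(z)=c-2/\int_0^1\lambda^{c/2-1}e^{(1-\lambda)z/2}\,\rd\lambda$, which increases from $0$ to $c$. If $h\ge p-2$, take $c=p-2$ and use B3. If $h>p$, take $c=h$, for which the prior is proper.

[Necessity in Part 1] Let $h\le0$ and let $\delta\in\cW$ be minimax. By Lemma \ref{lem:reduce} we may assume that $\delta$ is reduced. Theorem \ref{thm:app} gives, for large $r$,
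\[
E_0[b_1e^{rX_1}]=e^{r^2/2}E_{re_1}[b_1]\le Cr^{d_1}.
\]
The left side grows exponentially unless $b_1=0$ almost everywhere on $\{x_1>0\}$. Since $b_1$ is even, all the $b_j$ vanish and $\delta=X$.

[Necessity in Parts 2 and 3] Let $\delta\in\cW$ be minimax and either admissible or proper Bayes. In both cases $\delta(x)=x+\Sigma\nabla\log m(x)$ for a smooth positive marginal density $m$, which we scale so that $m(0)=1$. We claim that
\begin{equation}\label{eq:m}
m(x)\ge(1+z)^{-h_+/2}/C\qquad\text{for all }x .
\end{equation}

We have $\partial_j\log m=-b_jx_j/\sigma_j^2$ with $b_j\ge0$. So $m$ does not increase when a coordinate moves away from zero, and $m\le1$. By continuity, $\delta_j=0$ on $\{x_j=0\}$. Also $\partial_j\delta_j=\operatorname{Var}(\theta_j\mid x)/\sigma_j^2\ge0$. Hence $b_j\le1$, and Theorem \ref{thm:app} applies to $f(r)=E_{re_1}[b_1]$.

Let $g(r)=E_{re_1}[\log m(X)]$. Then $g'=-E_{re_1}[b_1X_1]=-rf-f'$. Integrating the bound in Theorem \ref{thm:app} gives $g(r)\ge-h_+\log r-C$ for large $r$. On the other hand, $\log m\le0$ everywhere, and $m(x)\le m(re_1/2)$ when $x_1\ge r/2$. So $g(r)\le\Phi(r/2)\log m(re_1/2)$, where $\Phi$ is the standard normal distribution function. As $\{1-\Phi(r/2)\}\log r\to0$, this proves \eqref{eq:m} on the positive first axis. Reflection in $x_1$ proves it on the negative one.

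Within an orthant, use the variables $y_j=x_j^2/\sigma_j^2$. Then $\partial\log m/\partial y_j=-b_j/2$. Since $b_1\ge b_j$, the function $m$ does not increase along the segment from $(y_1,\dots,y_p)$ to $(z,0,\dots,0)$. Thus $m(x)\ge m(\operatorname{sgn}(x_1)\sqrt z\,e_1)$, and \eqref{eq:m} follows.

If $h\le p$, then \eqref{eq:m} shows that $m$ is not integrable, so the prior is improper. If $h<p-2$, work in the variables $\Sigma^{-1/2}x$. By \eqref{eq:m}, the integral $\int_1^\infty(mr^{p-1})^{-1}\rd r$ along a ray is bounded uniformly in the direction. The Cauchy--Schwarz inequality along each ray then makes the infimum in B2 positive, so $\delta$ is inadmissible.
\end{proof}

\subsection{Numerical examples}

\citet{MBG22} consider $\Sigma=\diag(a^9,\dots,a,1)$ with $a=1.01$, $1.05$, $1.25$ and $1.5$. The corresponding values of $d_1$ are $9.57$, $8.11$, $4.46$ and $2.95$, and the thresholds in Theorem \ref{thm:exact} are $2$, $6$ and $7$. For the first two values of $a$, $\cW$ contains proper Bayes minimax estimators. For the last two, $\cW$ contains estimators dominating $X$, but all of them are inadmissible. So in these two cases no admissible well-conditioned replacement for their generalized Bayes estimator is minimax.

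\citet{Tan15} considers $\Sigma=\diag(40,20,10,1,\dots,1)$ with $p=10$. Here $(d_1,d_2,d_3,d_4)=(1.925,\,1.85,\,1.7,\,7)$. So $X$ is the only minimax member of $\cW$, and $\Gamma_\tau(\ep)\asymp\{\log(1/\ep)\}^{-3/2}$.

For $\Sigma=\diag(16,4,1)$ we have $k=p=3$ and $\gamma=\frac{11}{32}\cdot\frac38\cdot\frac12=\frac{33}{512}$.

These rates describe the limit $\ep\to0$. The estimators of Section \ref{sec:lower} serve to show that they are exact, and their constants have not been tuned for practical use.

\appendix
\section{A necessary condition for ordinary minimaxity}\label{sec:app}

Let $\sigma_1=1$, $d=d_1$, $h=2(d-2)$, $h_+=\max(h,0)$ and $r_0=\max(8,d)$. Put
\[
u(r)=r^{-2}+r^{-3},\qquad W(r)=(r/r_0)^d\,e^{(r_0^2-r^2)/2}.
\]
The constant $h$ is the bound in Bock's sufficient condition. The next theorem shows that it also limits the shrinkage of an arbitrary well-conditioned minimax estimator. The proof starts from an information inequality, as in \citet{HL51} and \citet{Stein56}. It then uses an exploding barrier of the kind introduced by \citet{Keller57} and \citet{Osserman57}.

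\begin{thm}\label{thm:app}
If $\delta\in\cW$ is minimax and $b_1\le1$, then $E_{re_1}[b_1]\le h_+u(r)+W(r)$ for all $r\ge r_0$.
\end{thm}

\begin{proof}
For $t\ge0$, take the prior with $\theta_1=r$ and independent $\theta_j\sim N(0,\sigma_j^2(e^{2\sigma_j^2t}-1))$ for $j\ge2$. Let $F(r,t)\in[0,1]$ be the mean of $b_1(X)$ under this prior. It is a smooth function.

The marginal density satisfies $\sum_{j\ge2}\sigma_j^2x_j\partial_j\mu=-\partial_t\mu-(d-1)\mu$. As in \eqref{eq:later}, the coordinates $j\ge2$ contribute at least $-2\{F_t+(d-1)F\}$ to the prior average of $\Delta$. For the first coordinate,
\[
E[b_1X_1]=rF+F_r,\qquad E[b_1X_1(X_1-r)]=\partial_r(rF+F_r).
\]
Define $\cL f=f''+rf'+df$ and $\cQ f=(rf+f')^2-2\cL f$, with derivatives taken in $r$. Minimaxity and Jensen's inequality give
\begin{equation}\label{eq:pde}
\cQ F\le2F_t .
\end{equation}

Fix $L>r_0$. On $[r_0,L)$ let
\[
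\psi(r)=8/\log(L/r),\qquad \phi=h_++\psi,\qquad U=\phi u+W .
\]
We claim that
\begin{equation}\label{eq:barrier}
\cQ U\ge\kappa:=\psi(r_0)^2/(2L^2)>0\qquad\text{wherever }U\le1 .
\end{equation}
For $r\ge r_0$, direct differentiation gives
\begin{align*}
ru+u'&\ge r^{-1}+\tfrac12r^{-2}\ge\sqrt u,& \cL u-(d-2)u&=-r^{-5}(r^2-6r-12)\le0,\\
rW+W'&=dW/r\ge0,& \cL W&=\{d(d-1)/r^2-1\}W\le0 .
\end{align*}
Since $\psi'>0$ and $u'<0$, it follows that
\[
rU+U'\ge\phi\sqrt u,\qquad \cL U\le\{(d-2)\phi+r\psi'+\psi''\}u .
\]
Hence $\cQ U\ge\{\phi(\phi-h)-2r\psi'-2\psi''\}u$. Here $\phi(\phi-h)\ge\psi^2$, $r\psi'=\psi^2/8$ and $r\psi''=(\psi/4-1)\psi'$. Where $U\le1$ we have $\psi\le r^2$, and so $\psi''\le r\psi'/4$. Thus $\cQ U\ge\psi^2u/2\ge\kappa$, which is \eqref{eq:barrier}.

Suppose that $F>U$ at some point of $[r_0,L)\times[0,\infty)$. Choose $0<\eta<\kappa/2$ so small that $e^{-\eta t}F/U$ exceeds $1$ at that point. This function is below $1$ at $r=r_0$, and it tends to zero uniformly as $r\to L$ or $t\to\infty$. So it attains its maximum at some $(r,t)$ with $r_0<r<L$. At the maximum, with $\lambda=F/U>1$,
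\[
U<1,\qquad F_r=\lambda U',\qquad F_{rr}\le\lambda U'',\qquad F_t\le\eta F\le\eta .
\]
The last inequality also holds if $t=0$. By \eqref{eq:pde} and \eqref{eq:barrier},
\[
2\eta\ge\cQ F\ge\lambda^2(rU+U')^2-2\lambda\cL U\ge\lambda\,\cQ U\ge\kappa ,
\]
a contradiction. Hence $F(r,0)\le U(r)$ on $[r_0,L)$. Letting $L\to\infty$ sends $\psi(r)$ to zero and proves the theorem.
\end{proof}

\end{document}
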